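# The Exact Trade-off Between Worst-Case Regret and Worst-Case Cost in Wasserstein Robust Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller for a finite-horizon linear quadratic problem with an ambiguous disturbance distribution may be designed to minimize worst-case expected regret or worst-case expected cost. We determine how well one controller can do both, relative to the optimal values over linear controllers. If regret may exceed its optimum by a factor $\alpha\ge1$, a convex combination of the two designs keeps cost within an explicit factor $\bar\beta(\alpha)$ of its optimum. For general Wasserstein balls this curve cannot be improved, even by nonlinear controllers. In particular, the best factor that can be guaranteed for both criteria at once is approximately $1.268$. We then consider balls whose center has a second moment matrix proportional to the identity. For fixed $\alpha>1$ and horizon $T$, the best guarantee for linear controllers becomes $\bar\beta(\alpha)-\Theta(1/\log^2T)$, whereas nonlinear controllers improve on $\bar\beta(\alpha)$ by a margin independent of $T$.

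## I. Introduction

Minimax regret [1] is an alternative to worst-case cost in the design of controllers [2], [3]. Al Taha, Yan, and Bitar [4] formulated it for disturbance distributions in a type-2 Wasserstein ball. They showed that the linear *minimax regret optimal* (MRO) controller solves a semidefinite program (SDP), as does the *distributionally robust optimal* (DRO) controller, which minimizes worst-case expected cost. Their framework has been extended to partial observations [5], infinite horizons [6], and moment ambiguity sets [7]. An example in [4] shows that each design gives up something under the other's criterion. This paper asks how much of that loss a better design can recover.

Several earlier results bear on the question. The MRO controller has at most twice the optimal worst-case cost. This is the elementary argument behind the $\sqrt2$ bounds for the two-block distance problem in $\mathcal H_\infty$ theory (see [8]), and we claim no novelty for it. The regret of $\mathcal H_\infty$ controllers is analyzed in [9], criteria that combine regret and cost in [10], and the excess true cost of DRO controllers in [11]. For ex-ante regret with one unknown stage distribution, Fiechtner and Blanchet [12] give an example in which DRO has linear regret while the optimum is logarithmic. Anunrojwong, Balseiro, and Besbes [13] seek one decision that serves several robustness criteria, in the context of pricing. We know of no earlier determination of the approximation factors that a controller can achieve simultaneously.

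*Summary of contributions:* Let $a=\sqrt\alpha\ge1$ and define
$$
\bar\beta(\alpha):=1+\sup_{0<\tau<1/a}f_a(\tau),\qquad f_a(\tau):=\frac{\tau^2(1-a\tau)}{1+(a-2)\tau}. \tag{1}
$$
Theorem 1 gives a convex combination of the MRO and DRO controllers with regret factor $\alpha$ and cost factor $\bar\beta(\alpha)$. Theorem 2 proves a matching lower bound for all causal controllers, using a scalar one-step system and a Wasserstein ball with a strongly correlated center.

For white centers and fixed $\alpha>1$, Theorem 3 lowers the cost factor by order $1/\log^2T$ with a linear controller, and by a constant with a nonlinear one. Theorem 4 shows that the linear rate is sharp. Its examples are time-invariant single-input systems of dimension $O(\sqrt T)$, with a standard Gaussian center and a large radius.

Section II sets up the problem, and Section III revisits the example of [4]. Section IV treats general ambiguity sets, Section V treats white nominal distributions, and Section VI concludes.

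*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For random vectors, $\langle y,z\rangle_P:=\mathbb E_P[y^\top z]$ and $\|y\|_P^2:=\langle y,y\rangle_P$. We use the same notation under a coupling of $P$ with another distribution. The type-2 Wasserstein distance is $W_2$.

## II. Problem Formulation

### A. System Model

We adopt the model of [4]. For $t=0,\dots,T-1$, let
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m .$$
Let $x$ and $u$ be the stacked states and inputs, and let $w=(x_0,w_0,\dots,w_{T-1})\in\mathbb R^{N_x}$, so that $x=Fu+Gw$. The cost is $J(u,w)=x^\top Qx+u^\top Ru$, with $Q\succeq0$ and $R\succ0$.

Factor $R+F^\top QF=\Lambda^\top\Lambda$ with $\Lambda$ lower triangular. Completing the square gives
$$J(u,w)=\|\Lambda(u-K^\star w)\|^2+J^\star(w), \tag{2}$$
where $K^\star$ is the optimal noncausal controller and $J^\star(w)\ge0$ is its cost. The first term in (2) is the *regret*.

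### B. Controllers and Ambiguity Sets

A controller $u=\pi(w)$ is *causal* if each $u_t$ is a Borel function of $(x_0,w_0,\dots,w_{t-1})$. Let $\Pi$ denote the causal controllers and $\mathcal K\subset\Pi$ the linear ones. By Jensen's inequality, independent randomization gives no advantage. We exclude the trivial case $K^\star\in\mathcal K$.

An *ambiguity set* $\mathcal P$ is a set of distributions of $w$ with uniformly bounded second moments, at least one of which has a positive definite second moment matrix. The main example is the ball $\{P:W_2(P,P_0)\le r\}$, with $r>0$ and an absolutely continuous center $P_0$ with finite second moments. We call $P_0$ *white* if $\mathbb E_{P_0}[ww^\top]=\sigma^2I$ for some $\sigma>0$.

### C. Regret and Cost Factors

The two criteria are
$$\mathcal R(\pi):=\sup_{P\in\mathcal P}\mathbb E_P[J(\pi(w),w)-J^\star(w)],\qquad \mathcal J(\pi):=\sup_{P\in\mathcal P}\mathbb E_P[J(\pi(w),w)].$$
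Both are continuous and coercive on $\mathcal K$. Let $K_0$ (MRO) and $K_1$ (DRO) minimize them over $\mathcal K$, with optimal values $0<\mathcal R_{\rm opt}\le\mathcal J_{\rm opt}$.

**Definition 1** (Cost Factor). For a given instance, $\alpha\ge1$, and $\mathcal C\in\{\mathcal K,\Pi\}$, let
$$\beta_{\mathcal C}(\alpha):=\inf\{\mathcal J(\pi)/\mathcal J_{\rm opt}\ :\ \pi\in\mathcal C,\ \mathcal R(\pi)\le\alpha\mathcal R_{\rm opt}\}.$$

Rescaling the cost or the disturbance does not change this quantity.

## III. Motivating Example

Take the example of [4, Sec. III] with unit input weight: $x_1=x_0+u_0+w_0$ and $J=x_1^2+u_0^2$. Here $x_0$ and $w_0$ have zero mean, unit variance, and unknown correlation $\rho\in[-1,1]$.

The controller $u_0=-(1+\lambda)x_0/2$ moves from MRO to DRO as $\lambda$ moves from $0$ to $1$. Its expected regret is $(1-2\lambda\rho+\lambda^2)/2$, and the expected noncausal cost is $1+\rho$. Hence
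$$\mathcal R/\mathcal R_{\rm opt}=(1+\lambda)^2,\qquad \mathcal J/\mathcal J_{\rm opt}=1+(1-\lambda)^2/4 .$$
The two designs have factors $(1,1.25)$ and $(4,1)$, while $\lambda=0.1$ is within $1.21$ of both optima.

The conflict comes from two distributions, $\rho=\pm1$, which demand opposite corrections and have different noncausal costs. We will obtain the extreme case by also letting the observed signal have different amplitudes under the two distributions.

## IV. The Exact Trade-off Curve

For $a\ge1$ and $0<\tau<1/a$, define
$$\lambda:=\frac{(a-1)\tau}{1-\tau}\in[0,1),\quad p:=1-\tau,\quad q:=\frac{\tau}{1+\lambda},\quad s:=\lambda q. \tag{3}$$
These parameters satisfy
$$\tau+\lambda p=a\tau,\qquad \tau-s=q,\qquad q^2-s^2=\tau^2\frac{1-\lambda}{1+\lambda}=f_a(\tau). \tag{4}$$

### A. Combining the Two Controllers

**Theorem 1** (Achievability). Consider any ambiguity set and any $\alpha\ge1$, and let $\tau^2=\mathcal R_{\rm opt}/\mathcal J_{\rm opt}$. Choose $\lambda$ as in (3) if $\tau<1/a$, and $\lambda=1$ otherwise. Then $K_\lambda:=(1-\lambda)K_0+\lambda K_1$ satisfies
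$$\mathcal R(K_\lambda)\le\alpha\mathcal R_{\rm opt},\qquad \mathcal J(K_\lambda)\le\bar\beta(\alpha)\mathcal J_{\rm opt}.$$

*Proof.* Scale the cost so that $\mathcal J_{\rm opt}=1$. If $\tau\ge1/a$, then $\mathcal R(K_1)\le\mathcal J(K_1)=1\le\alpha\tau^2$, as required. Otherwise set
$$E_i:=\Lambda(K_i-K^\star),\quad L:=E_1-E_0\in\mathcal K,\quad y:=E_0w,\quad \ell:=Lw .$$
Every $P\in\mathcal P$ satisfies
$$\delta_P:=\tau^2-\|y\|_P^2\ge0,\qquad \|y+\ell\|_P^2+\mathbb E_P[J^\star]\le1. \tag{5}$$

The regret of $K_\lambda$ is $\|y+\lambda\ell\|^2=\|(1-\lambda)y+\lambda(y+\ell)\|^2$. Expand the square and substitute
$$2y^\top(y+\ell)=\tau^{-1}\|y\|^2+\tau\|y+\ell\|^2-\tau^{-1}\|py-\tau\ell\|^2 .$$
Since $(1-\lambda)\tau+\lambda=a\tau$, (5) gives
$$\|y+\lambda\ell\|_P^2\le\alpha\tau^2-\frac{\lambda(1-\lambda)}{\tau}\Big(\delta_P+\|py-\tau\ell\|_P^2\Big). \tag{6}$$

For the cost, use the identity
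$$\|y+\lambda\ell\|^2-\|y+\ell\|^2=\frac{1-\lambda}{1+\lambda}\Big(\|y\|^2-\|y+(1+\lambda)\ell\|^2\Big).$$
With (4) and (5), it gives
$$\mathbb E_P[J(K_\lambda w,w)]\le1+f_a(\tau)-\frac{1-\lambda}{1+\lambda}\Big(\delta_P+\|y+(1+\lambda)\ell\|_P^2\Big). \tag{7}$$
Discarding the last terms of (6) and (7) proves the theorem. ∎

For a Wasserstein ball, computing $K_\lambda$ requires only the two SDPs of [4].

The curve (1) has a closed form. For $a>1$, the derivative of $f_a$ has the sign of $1-(a+1)\tau-a(a-2)\tau^2$, so the maximizer is
$$\tau=\frac{2}{a+1+\sqrt{(a-1)(5a-1)}}.$$
The function $\bar\beta$ is continuous and decreasing, and $\alpha(\bar\beta(\alpha)-1)\to(5\sqrt5-11)/2$ as $\alpha\to\infty$. Some values follow, with decimals rounded.

| $\alpha$ | 1 | 1.1 | 1.2677 | 1.5 | 2 | 4 |
|---|---|---|---|---|---|---|
| $\bar\beta(\alpha)$ | 2 | 1.431 | 1.2677 | 1.179 | $(3+\sqrt2)/4$ | $28/27$ |

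### B. A Matching Lower Bound

Our two main constructions use the following test.

**Lemma 1** (Two-Distribution Test). Fix $a\ge1$, $\tau\in(0,1/a)$, and $\varepsilon\in(0,1]$. Suppose that $\mathcal R_{\rm opt}\le\tau^2+\varepsilon$ and $\mathcal J_{\rm opt}\le1+\varepsilon$. Suppose also that every $\pi\in\mathcal C$ admits $X,Y\in[0,\infty]$ with
$$\frac Xp+\frac Yq\ge\frac\tau p+\frac\tau q-\varepsilon,\qquad \mathcal R(\pi)\ge X^2-\varepsilon,\qquad \mathcal J(\pi)\ge Y^2+1-s^2-\varepsilon .$$
Then $\beta_{\mathcal C}(\alpha)\ge1+f_a(\tau)-O(\varepsilon)$, with a constant depending only on $a$ and $\tau$.

*Proof.* If $\mathcal R(\pi)\le\alpha\mathcal R_{\rm opt}$, then $X\le a\tau+O(\varepsilon)=\tau+\lambda p+O(\varepsilon)$. Hence $Y\ge\tau-\lambda q-O(\varepsilon)=q-O(\varepsilon)$, and $\mathcal J(\pi)\ge1+q^2-s^2-O(\varepsilon)$. Apply (4) and divide by $\mathcal J_{\rm opt}$. ∎

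**Theorem 2** (Converse for All Causal Controllers). For every $\alpha\ge1$ and $\beta<\bar\beta(\alpha)$, there is an instance with $n=m=T=1$ and a Wasserstein ball with an absolutely continuous center such that $\beta_\Pi(\alpha)>\beta$.

*Proof.* Choose $\tau$ with $1+f_a(\tau)>\beta$ and $p\ne q$. This is possible because $p=q$ only when $(3-a)\tau=1$. For a large number $A$, set
$$\mu:=\tau(1+q/p),\qquad b:=\frac{1-s^2}{\mu^2},\qquad \theta:=\frac{\mu}{A(q-p)} .$$
Take $x_1=Ax_0+u_0+w_0$ and $J=(1+b)\theta^2(x_1^2+bu_0^2)$. In the variables $\chi:=\theta(Ax_0+w_0)$ and $v:=-(1+b)\theta u_0$,
$$J=(v-\chi)^2+b\chi^2,\qquad J^\star=b\chi^2 .$$

For a large number $N$, let $\xi$ have density proportional to $x^{-3}$ on an interval $\mathcal I=[x_*,e^Nx_*]$, with $x_*>0$ chosen so that $\mathbb E\xi^2=1$. Let $\bar P$ be the law of $(\frac{p+q}2\xi,\,-Ap\xi)$. The ambiguity set has center and radius
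$$P_0:=\bar P*\mathcal N(0,A^{-2}I),\qquad r:=|p-q|/2+\sqrt2/A .$$
It contains the ball of radius $|p-q|/2$ about $\bar P$, and lies in the ball of radius $|p-q|/2+2\sqrt2/A$ about $\bar P$.

First we bound the optimal values. Every member of $\mathcal P$ can be realized as
$$x_0=\tfrac{p+q}2\xi+\tfrac{q-p}2\xi',\qquad w_0=-Ap\xi+\xi'',$$
where $\mathbb E\xi'^2\le1+O(1/A)$ and $\mathbb E\xi''^2=O(1)$. Then $\chi=\mu(\xi+\xi')/2+\theta\xi''$, and the last term has $L^2$ norm $O(1/A)$.

A fixed positive semidefinite form $c_1\xi^2+2c_2\xi\xi'+c_3\xi'^2$ has expectation at most $c_1+2|c_2|+c_3+O(1/A)$. Thus, up to $O(1/A)$, the worst-case regret and cost of a fixed gain $v=kx_0$ are bounded by their maxima over the two points $(x_0,\chi)=(p,0)$ and $(q,\mu)$.

At these points, $k=\tau/p$ gives $v-\chi=\tau$ and $-\tau$. The gain $k=1/p$ gives $v-\chi=1$ and $-s$, and hence cost $1$ at both. Therefore, uniformly in $N$,
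$$\mathcal R_{\rm opt}\le\tau^2+O(1/A),\qquad \mathcal J_{\rm opt}\le1+O(1/A).$$

Next, the laws of $(p\xi,-Ap\xi)$ and $(q\xi,-Ap\xi)$ belong to $\mathcal P$. Let $X^2$ and $Y^2$ be the expected regrets of an arbitrary controller $v(x_0)$ under these laws. Its expected cost under the second is $Y^2+1-s^2$. With $k(x):=v(x)/x$,
$$\frac{X^2}{p^2}=\int_{p\mathcal I}k(x)^2\frac{dx}{Nx},\qquad \frac{Y^2}{q^2}=\int_{q\mathcal I}\Big(\frac\mu q-k(x)\Big)^2\frac{dx}{Nx}.$$
The triangle inequality in $L^2$ on $p\mathcal I\cap q\mathcal I$ yields
$$\frac Xp+\frac Yq\ge\frac\mu q\Big(1-\frac{|\log(p/q)|}{N}\Big)^{1/2}.$$
Since $\mu/q=\tau/p+\tau/q$, Lemma 1 applies with $\varepsilon\to0$ as $A,N\to\infty$. ∎

The law of $\xi$ is the familiar device of a nearly scale-invariant prior. It prevents a nonlinear controller from identifying the distribution from the size of $x_0$.

**Corollary 1** (Sharp Constants). Over Wasserstein balls with absolutely continuous centers, the following hold.

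1. The smallest factor that can be guaranteed for both criteria is the solution $\alpha_*\approx1.2677$ of $\bar\beta(\alpha)=\alpha$, whether or not nonlinear controllers are allowed.
2. The supremum of $\mathcal J(K_0)/\mathcal J_{\rm opt}$ is $2$.
3. The ratio $\mathcal R(K_1)/\mathcal R_{\rm opt}$ is unbounded.

*Proof.* Combine Theorems 1 and 2 with, respectively, the monotonicity of $\bar\beta$, the value $\bar\beta(1)=2$, and the fact that $\bar\beta(\alpha)>1$ for every $\alpha$. ∎

## V. White Nominal Distributions

The center in Theorem 2 is nearly singular. A white center permits a strictly better guarantee, and the size of the improvement depends on the controller class.

### A. Improving on Convex Combinations

**Theorem 3** (Improvement for White Centers). For every $\alpha>1$ there is $c_\alpha>0$ such that every instance whose ambiguity set is a Wasserstein ball with a white center satisfies
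$$\beta_{\mathcal K}(\alpha)\le\bar\beta(\alpha)-\frac{c_\alpha}{\log^2(T+1)},\qquad \beta_\Pi(\alpha)\le\bar\beta(\alpha)-c_\alpha .$$

By (6) and (7), the signal $\ell$ is aligned with $y$ when the regret bound is nearly tight, and opposed to $y$ when the cost bound is nearly tight. We construct a quadratic statistic that distinguishes these cases and then convert it into a causal correction.

We keep the notation of Theorem 1 and scale so that $r=1$ and $\mathcal J_{\rm opt}=1$. Adding a unit vector with an independent random sign to $w^0\sim P_0$ produces a distribution in $\mathcal P$. Hence $\sigma^2\|E_i\|_F^2+\|E_i\|^2\le1$ for $i=0,1$. Together with (5), this gives
$$\|L\|\le2,\qquad \sigma\|L\|_F\le2,\qquad \|\ell\|_P\le2\quad\text{for all }P\in\mathcal P. \tag{8}$$

**Lemma 2** (Detecting Alignment). Suppose that $P_0$ is white. Let $\eta\in(0,1)$ and $M:=16/\eta+2/\tau^2$. There is a symmetric matrix $H$ with $\|H\|\le M$ such that
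$$|\langle\ell,y\rangle_P-\langle y,Hy\rangle_P|\le\eta+M\sqrt{\delta_P}\qquad\text{for all }P\in\mathcal P .$$

*Proof.* We start with a quantitative form of the worst-case distribution theorem [4, Thm. 3]. Let $S:=E_0^\top E_0\ne0$. Choose $\gamma>\|S\|$ so that $W:=\gamma I-S$ satisfies $\sigma^2\operatorname{Tr}(S^2W^{-2})=1$. Such a $\gamma$ exists because this trace decreases from infinity to zero.

Couple $w\sim P$ with $w^0\sim P_0$ so that $\|w-w^0\|_P\le1$. Put $w^\star:=\gamma W^{-1}w^0$ and $\zeta:=w-w^\star$. Expansion gives
$$\|y\|^2+\zeta^\top W\zeta=\gamma\|w-w^0\|^2+\gamma\,w^{0\top}SW^{-1}w^0 .$$
The choice $w=w^\star$ has $\zeta=0$ and transport cost one, so it maximizes $\|y\|_P$. Consequently,
$$\tau^2=\gamma+\gamma\sigma^2\operatorname{Tr}(SW^{-1}),\qquad \|W^{1/2}\zeta\|_P^2\le\delta_P. \tag{9}$$

Suppose first that $\sqrt\gamma\ge\eta/4$. Use $w=w^0+\gamma^{-1}(E_0^\top y+W\zeta)$ and $y=E_0w^\star+E_0\zeta$ to write
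$$\langle\ell,y\rangle_P=c_0+\langle y,H_0y\rangle_P+\langle Lw^0,E_0\zeta\rangle_P+\gamma^{-1}\langle LW\zeta,y\rangle_P .$$
Here $c_0:=\mathbb E[(Lw^0)^\top E_0w^\star]$, and $H_0$ is the symmetric part of $LE_0^\top/\gamma$. Thus $\|H_0\|\le2/\sqrt\gamma\le8/\eta$. By whiteness, (8), and (9),
$$|\langle Lw^0,E_0\zeta\rangle_P|\le\sigma\|W^{-1/2}E_0^\top L\|_F\sqrt{\delta_P}\le2\sqrt{\sigma^2\operatorname{Tr}(SW^{-1})\,\delta_P}\le2\sqrt{\delta_P/\gamma}.$$
Since $W\preceq\gamma I$, the last term of the expansion has the same bound. The two errors total at most $16\sqrt{\delta_P}/\eta$.

If $\sqrt\gamma<\eta/4$, take $H_0:=0$ and $c_0:=\mathbb E[(Lw^0)^\top E_0w^0]$. Then
$$\langle\ell,y\rangle_P-c_0=\langle\ell,E_0(w-w^0)\rangle_P+\langle w-w^0,L^\top E_0w^0\rangle_P .$$
This is at most $(2+\sigma\|L\|_F)\|E_0\|\le4\sqrt\gamma<\eta$ in absolute value.

In both cases, $c_0$ is independent of $P$ and $|c_0|\le2$. Set $H:=H_0+c_0\tau^{-2}I$. Replacing $c_0$ by $c_0\|y\|_P^2/\tau^2$ adds an error of at most $2\delta_P/\tau^2\le2\sqrt{\delta_P}/\tau^2$. ∎

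The signal $\ell=(\ell_0,\dots,\ell_{T-1})$ is causally available because $L\in\mathcal K$. The next lemma represents a quadratic form in $\ell$ as an inner product with a causal signal. Part (a) is the classical bound for triangular truncation [14].

**Lemma 3** (Causal Representation). Let $H$ be symmetric with $\|H\|\le1$, and let $\eta>0$.

(a) There is a causal linear map $g$ such that $\ell^\top g(\ell)=\ell^\top H\ell$ and $\|g(\ell)\|\le(1+2\lceil\log_2T\rceil)\|\ell\|$ for all $\ell$.

(b) There is a causal Borel map $g$ such that $|\ell^\top g(\ell)-\ell^\top H\ell|\le\eta\|\ell\|^2$ and $\|g(\ell)\|\le\|\ell\|/\eta$ for all $\ell$.

*Proof.* For (a), take the block diagonal part of $H$ plus twice its strictly block lower triangular part. Repeatedly halving the time interval splits the latter into $\lceil\log_2T\rceil$ matrices. Each consists of submatrices of $H$ in disjoint rows and columns, and so has norm at most one.

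For (b), let $\ell^{(k)}$ be $\ell$ with all blocks of index $k$ or more set to zero. Put $\phi_k:=\ell^{(k)\top}H\ell^{(k)}$ and $\nu_k:=\|\ell^{(k)}\|^2$. For each $j$,
$$|\phi_T-\phi_j|\le2\sqrt{\nu_T(\nu_T-\nu_j)}\le\eta\nu_T+(\nu_T-\nu_j)/\eta. \tag{10}$$
Set $\psi_0:=0$, and let $\psi_{k+1}$ be the point closest to $\phi_{k+1}$ within distance $\|\ell_k\|^2/\eta$ of $\psi_k$. Define
$$g_k:=(\psi_{k+1}-\psi_k)\,\ell_k/\|\ell_k\|^2,$$
with $g_k:=0$ if $\ell_k=0$. This map is causal, obeys the norm bound, and satisfies $\ell^\top g=\psi_T$.

If $\psi_T<\phi_T$, let $j$ be the last index with $\psi_j\ge\phi_j$. Every subsequent step is the largest permitted increase. By (10),
$$\psi_T\ge\phi_j+(\nu_T-\nu_j)/\eta\ge\phi_T-\eta\nu_T .$$
The case $\psi_T>\phi_T$ is symmetric. ∎

*Proof of Theorem 3.* If $\tau\ge1/a$ or $f_a(\tau)\le(\bar\beta(\alpha)-1)/2$, the proof of Theorem 1 already gives a constant improvement. Since $a>1$, the function $f_a$ vanishes at both ends of $[0,1/a]$. We may therefore assume that $\tau,p,q,\lambda$, and $1-\lambda$ are bounded below by a positive constant depending only on $\alpha$. Constants below depend only on $\alpha$, unless marked by a subscript $\eta$.

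Put $\kappa_1:=p/\tau$, $\kappa_2:=-1/(1+\lambda)$, and
$$\Delta_i:=\delta_P+\|\ell-\kappa_iy\|_P^2 .$$
By (6) and (7), there is $c>0$ such that, under every $P\in\mathcal P$, the expected regret and cost of $K_\lambda$ are at most
$$\alpha\tau^2-c\Delta_1\qquad\text{and}\qquad\bar\beta(\alpha)-c\Delta_2, \tag{11}$$
respectively.

Take $H$ from Lemma 2. For $i=1,2$,
$$
\begin{aligned}
\langle\ell,H\ell\rangle_P&=\kappa_i^2\langle y,Hy\rangle_P+O_\eta(\sqrt{\Delta_i})\\
&=\kappa_i^2\langle\ell,y\rangle_P+O(\eta)+O_\eta(\sqrt{\Delta_i})\\
&=\kappa_i^3\tau^2+O(\eta)+O_\eta(\sqrt{\Delta_i}).
\end{aligned}
$$
Apply Lemma 3 to $H/M$ with accuracy $\eta/M$, and multiply the resulting map by $M$. We obtain a causal $g$ with
$$|\ell^\top g-\ell^\top H\ell|\le\eta\|\ell\|^2,\qquad\|g\|\le\Gamma\|\ell\| .$$
Here $\Gamma=M(1+2\lceil\log_2T\rceil)$ in the linear case and $\Gamma=M^2/\eta$ in the nonlinear case.

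The error $e:=y+\lambda\ell$ satisfies $\|e-(\kappa_i^{-1}+\lambda)\ell\|_P=O(\sqrt{\Delta_i})$. Hence
$$\langle e,g\rangle_P=(1+\lambda\kappa_i)\kappa_i^2\tau^2+O(\eta)+O_\eta(\Gamma\sqrt{\Delta_i}).$$
The leading term is $ap^2$ for $i=1$ and $q^2/(1+\lambda)$ for $i=2$. Both are positive and bounded away from zero. Fixing $\eta$ small enough, depending only on $\alpha$, gives constants $c_1,C_1>0$ with
$$\langle e,g\rangle_P\ge c_1-C_1\Gamma\sqrt{\Delta_i}\qquad\text{for all }P\in\mathcal P,\ i=1,2 .$$

Now consider the causal controller
$$\pi(w):=K_\lambda w-\varepsilon\Lambda^{-1}g(Lw).$$
Relative to $K_\lambda$, its expected regret and expected cost change by the same amount,
$$-2\varepsilon\langle e,g\rangle_P+\varepsilon^2\|g\|_P^2\le-2\varepsilon c_1+c\Delta_i+C_2\varepsilon^2\Gamma^2\qquad(i=1,2),$$
where $C_2:=4+C_1^2/c$. Choose $\varepsilon=c_1/(C_2\Gamma^2)$. By (11), $\mathcal R(\pi)\le\alpha\tau^2$ and $\mathcal J(\pi)\le\bar\beta(\alpha)-c_1^2/(C_2\Gamma^2)$. The two values of $\Gamma$ give the two claims. ∎

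### B. Sharpness for Linear Controllers

**Theorem 4** (Time-Invariant Lower Bound). For every $\alpha>1$ there is $C_\alpha$ with the following property. For every sufficiently large $T$, there is a single-input time-invariant system of dimension $3\lfloor\sqrt T\rfloor+1$, with time-invariant stage costs, such that
$$\beta_{\mathcal K}(\alpha)\ge\bar\beta(\alpha)-C_\alpha/\log^2T$$
for $P_0=\mathcal N(0,I)$ and all sufficiently large radii.

*Proof.* Let $\tau$ maximize $f_a$ and use the parameters (3). Set $d:=\lfloor\sqrt T\rfloor$, $N:=d^{1/8}$, and $\varepsilon:=1/\log^2T$. Implicit constants depend only on $\alpha$. Integrals without a specified measure are averages over $z=e^{i\omega}$. Let $\varsigma:=\operatorname{sign}\cos\omega$.

*Step 1: Transfer functions.* On the unit disc, $|\operatorname{Re}\arctan z|<\pi/4$, and the boundary value of this real part is $\varsigma\pi/4$. Therefore
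$$h(z):=\sqrt{pq}\,\exp\Big(\frac2\pi\log(p/q)\arctan z\Big)$$
and $1/h$ are bounded and analytic in the disc. On the circle, $|h|=p$ where $\varsigma=1$, and $|h|=q$ where $\varsigma=-1$. Define
$$e_0:=\tau\varsigma h/|h|,\qquad e_1:=e_0+h .$$
Then $|e_0|=\tau$, while $|e_1|$ equals $1$ where $\varsigma=1$ and $s$ where $\varsigma=-1$. Both functions have real Fourier coefficients.

Let $\tilde e_0,\tilde e_1$ be their Fejér means of degree $d$. Then $|\tilde e_0|\le\tau$, $|\tilde e_1|\le1$, and $\tilde h:=\tilde e_1-\tilde e_0$ is a polynomial in $z$. By the Fejér–Riesz theorem, there is a real polynomial $\nu$ of degree at most $2d$ with $|\nu|^2=1-|\tilde e_1|^2$ on the circle.

Each $e_j$ is bounded and has derivative $O(1/|\cos\omega|)$ away from $\omega=\pm\pi/2$. Splitting the circle at distance $2|\theta|$ from these points gives $\|e_j(\cdot+\theta)-e_j\|_{L^2}=O(|\theta|^{1/2})$. The Fejér kernel is $O(\min\{d,1/(d\theta^2)\})$, so
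$$\|e_j-\tilde e_j\|_{L^2}=O(d^{-1/2}). \tag{12}$$

*Step 2: Two spectral measures.* Put $v:=1+z^2$, which has nonnegative real part on the closed disc, and define
$$\psi:=\log(1+Nv),\qquad \varphi:=\frac{z\psi^2}{Zv},$$
where $Z>0$ is a normalizing constant. The function $\varphi$ is analytic near the closed disc, and $\varphi(0)=0$. Its modulus is invariant under $z\mapsto-z$ and $z\mapsto\bar z$. We can thus choose $Z$ so that $|\varphi|\mathbf 1_{\{\varsigma=1\}}$ and $|\varphi|\mathbf 1_{\{\varsigma=-1\}}$ are the densities of conjugation-invariant probability measures $\mu_1$ and $\mu_2$.

On the circle, $v=2z\cos\omega$. Hence
$$\varsigma\varphi=\frac{\psi^2}{Z|v|},\qquad |\varphi|-\operatorname{Re}(\varsigma\varphi)=\frac{2(\operatorname{Im}\psi)^2}{Z|v|}.$$
Moreover, $|\psi|\le N|v|$, $|\operatorname{Im}\psi|\le\pi/2$, and $\operatorname{Re}\psi\ge\log(N|v|)$. The first two bounds give $\int(\operatorname{Im}\psi)^2/|v|=O(\log N)$. The third, used on $N^{-1/2}\le|v|\le1$, gives $Z=\Omega(\log^3N)$. It follows that
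$$\int\big(|\varphi|-\operatorname{Re}(\varsigma\varphi)\big)=O(\varepsilon),\qquad \|\varphi\|_\infty=O(N^2)=O(d^{1/4}). \tag{13}$$

For every polynomial $k$, analyticity gives $\int k\varphi/h=0$. By (12) and (13),
$$\operatorname{Re}\int(\tilde e_0+k)\frac\varphi h=\tau\int\frac{\operatorname{Re}(\varsigma\varphi)}{|h|}+O(\varepsilon)=\frac\tau p+\frac\tau q+O(\varepsilon).$$
Applying Cauchy–Schwarz on each half circle yields, uniformly in $k$,
$$\frac{\|\tilde e_0+k\|_{L^2(\mu_1)}}p+\frac{\|\tilde e_0+k\|_{L^2(\mu_2)}}q\ge\frac\tau p+\frac\tau q-O(\varepsilon). \tag{14}$$
Equations (12) and (13) also give
$$\|\nu\|_{L^2(\mu_2)}^2=1-s^2+O(\varepsilon). \tag{15}$$

*Step 3: An idealized cost.* Let $\xi_0,\dots,\xi_T$ be the first coordinates of the successive blocks of $w$, and let $w'$ collect the other coordinates. Thus $\xi_t$ is known when $u_t$ is chosen. Extend all signals by zero, let $z$ act as the unit delay, and set
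$$J_\infty:=\sum_{t=0}^T\Big[(u+\tilde e_0\xi)_{t-d}^2+(\nu\xi)_t^2\Big].$$
The corresponding regret is $\sum_{j=0}^{T-d}(u+\tilde e_0\xi)_j^2$. By Parseval's identity, $u=0$ has regret at most $\tau^2\|w\|^2$, and the causal controller $u=\tilde h\xi$ has cost at most $\|w\|^2$.

For $i=1,2$, let $P_i$ be the law under which $w'=0$ and $\xi$ is a segment of a real centered stationary Gaussian process with spectral measure $\mu_i/(T+1)$. Then $\|w\|_{P_i}=1$.

Fix $K\in\mathcal K$, possibly time-varying, and let $X^2,Y^2$ be its expected idealized regrets under $P_1,P_2$. For $d\le j\le T-d$, the $j$th regret term has expectation
$$\|\tilde e_0+k_j\|^2_{L^2(\mu_i)}/(T+1),$$
where the polynomial $k_j$ is formed from the coefficients of $\xi_j,\dots,\xi_0$ in $u_j$. Sum (14) over these $T-2d+1$ indices, divide by $T+1$, and apply Cauchy–Schwarz. For the noncausal cost, sum (15) over $2d\le t\le T$. Since $d/T=O(\varepsilon)$, we obtain
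$$\frac Xp+\frac Yq\ge\frac\tau p+\frac\tau q-O(\varepsilon),\qquad \mathbb E_{P_2}[J_\infty]\ge Y^2+1-s^2-O(\varepsilon). \tag{16}$$

*Step 4: Realization.* For a large number $b$, take the shift register whose state, when $w'=0$, is
$$x_t=(\xi_t,\ b\xi_{t-1},\dots,b\xi_{t-2d},\ bu_{t-1},\dots,bu_{t-d}).$$
The two signals squared in the $t$th term of $J_\infty$ form an output $Cx_t$. Every column of $C$ except the first carries a factor $1/b$. Use the state weight $C^\top C$ and the input weight $b^{-2}$ at each stage.

The disturbances $w'$ are shifted without amplification, so the cost is
$$J_b=\|\Phi u+\Psi\xi+b^{-1}\Psi'w'\|^2+b^{-2}\|u\|^2 .$$
Here $\Phi,\Psi,\Psi'$ do not depend on $b$, and $J_\infty=\|\Phi u+\Psi\xi\|^2$. Thus $J_b\ge J_\infty$ when $w'=0$, and $J_b\to J_\infty$ as quadratic forms when $b\to\infty$. The noncausal costs converge as well, because
$$\min_u\big\{\|\Phi u+\chi\|^2+b^{-2}\|u\|^2\big\}=\chi^\top(I+b^2\Phi\Phi^\top)^{-1}\chi,$$
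and this matrix tends to the orthogonal projection onto $(\operatorname{range}\Phi)^\perp$.

Take the ball with center $\mathcal N(0,\sigma^2I)$ and radius $1+\sigma\sqrt{N_x}$. It contains every law with $\|w\|_P\le1$, and all its members satisfy $\|w\|_P\le1+2\sigma\sqrt{N_x}$.

Fix $b$ large enough. For all sufficiently small $\sigma$, the two controllers of Step 3 give $\mathcal R_{\rm opt}\le\tau^2+\varepsilon$ and $\mathcal J_{\rm opt}\le1+\varepsilon$. Since $w'=0$ under $P_1$ and $P_2$, every $K\in\mathcal K$ satisfies
$$\mathcal R(K)\ge\max\{X^2,Y^2\}-\varepsilon,\qquad \mathcal J(K)\ge\mathbb E_{P_2}[J_\infty].$$
With (16), this shows that $K^\star\notin\mathcal K$ and verifies the hypotheses of Lemma 1 with error $O(\varepsilon)$. Rescaling $w$ by $1/\sigma$ completes the proof. ∎

Letting $T\to\infty$ and then $\alpha\downarrow1$ shows that the factor $2$ in Corollary 1 remains sharp for time-invariant systems with standard Gaussian centers.

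The proof also applies to the ambiguity set $\{P:\|w\|_P\le1\}$. For linear controllers, the two criteria are then the bounded-energy regret of [2], [3] and the squared $\mathcal H_\infty$ gain. Hence $\bar\beta$ is also the exact trade-off curve between linear regret optimal control and linear $\mathcal H_\infty$ control, taken over all finite horizons.

### C. Nonlinear Controllers

**Corollary 2** (Separation). For every $\alpha>1$ and all sufficiently large $T$, the instances of Theorem 4 satisfy $\beta_\Pi(\alpha)\le\beta_{\mathcal K}(\alpha)-c_\alpha/2$.

This follows directly from Theorems 3 and 4. Affine offsets cannot close the gap, since the ball is symmetric under $w\mapsto-w$ and both criteria are convex.

For worst-case cost alone, affine controllers are optimal when the center is nondegenerate and elliptical [15]. Corollary 2 shows that a regret constraint destroys this property even for a standard Gaussian center. Designs with two worst-case gain specifications are classical two-disk problems [16], and nonlinear feedback is known to improve robust performance in other settings [17].

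Nonlinear controllers do not remove the trade-off.

**Proposition 1** (Residual Trade-off). For every $\alpha\ge1$, there is an instance with $n=m=T=1$ and a Wasserstein ball with a white Gaussian center such that $\beta_\Pi(\alpha)\ge1+1/(16\alpha)$.

*Proof.* Let $k:=\sqrt{\alpha-1}$ and $b:=a+k$, so that $1+b^2=2ab$. Take $x_1=x_0/b+u_0+w_0$ and $J=(1+b^2)(x_1^2+b^2u_0^2)$. With $v:=(1+b^2)u_0+x_0/b$,
$$J=(v+w_0)^2+(x_0+bw_0)^2,$$
where the first term is the regret. Use the ball from Step 4 with $\sigma\to0$. The controllers $v=0$ and $v=-bx_0$ give $\mathcal R_{\rm opt}\le1+o(1)$ and $\mathcal J_{\rm opt}\le1+b^2+o(1)$.

For each real $\chi$, the ball contains the law with mass $1/(1+\chi^2)$ at $(1,\chi)$ and the rest at the origin. Any controller therefore has worst-case regret at least
$$\sup_\chi\frac{(v(1)+\chi)^2}{1+\chi^2}=1+v(1)^2 .$$
The regret constraint forces $|v(1)|\le k+o(1)$. Evaluating the cost under the law with $\chi=b$ gives
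$$\beta_\Pi(\alpha)\ge1+\frac{(b-k)^2}{(1+b^2)^2}-o(1)=1+\frac1{4b^2}-o(1).$$
Since $b<2a$, the claim holds for small $\sigma$. ∎

## VI. Conclusion

A convex combination of the two controllers of [4] attains the best joint guarantee on worst-case regret and cost that is possible over general Wasserstein balls. For white centers and fixed $\alpha>1$, linear controllers improve this guarantee by exactly order $1/\log^2T$, and nonlinear controllers improve it by a constant.

We have not determined the exact nonlinear curve for white centers. Taken over all horizons, it lies between $1+1/(16\alpha)$ and $\bar\beta(\alpha)-c_\alpha$. The linear curve for white centers with stage costs and a fixed state dimension also remains open.
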